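\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dd}{\mathrm d}

\title{A Short Proof of Entropy Concavity for the Fourth Hermite Mode Near Gaussian Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ have density $f_a=\varphi(1+a\He_4)$, where $\varphi$ is the standard Gaussian density, and let $X_q=\sqrt q\,X+\sqrt{1-q}\,G$ with $G$ an independent standard Gaussian. Abu-Ajamieh proved that the entropy $F_{a,q}(t)=h(\sqrt{1-t}\,X_q+\sqrt t\,Y_q)$ formed from two independent copies satisfies $F_{a,q}''\le-(aq^2)^2/10$ on $(0,1)$ when $0<a\le10^{-2}$ and $0<q\le5/8$. That proof depends on a computer evaluation of four absolute cubic Hermite moments. We give a short proof that can be checked by hand and yields $F_{a,q}''\le-2(aq^2)^2$ for $0<a\le10^{-2}$ and all $0<q\le1$. The second $t$-derivative of the density is almost a positive multiple of its deviation from equilibrium, so completing a square and applying Cauchy--Schwarz once is enough. A different test function extends the same bound to every log-concave density of the form $f_a$.
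\end{abstract}

\section{Introduction}

A particle in a harmonic trap, coupled to a heat bath, relaxes under the Ornstein--Uhlenbeck flow to the equilibrium density $\varphi(x)=(2\pi)^{-1/2}e^{-x^2/2}$. If its initial position is $X$, then its position at time $\tau$ is distributed as
\begin{equation}
X_q=\sqrt q\,X+\sqrt{1-q}\,G,\qquad q=e^{-2\tau},
\end{equation}
with $G$ an independent standard Gaussian. Among even perturbations of equilibrium that preserve mass and variance, the fourth Hermite mode decays most slowly. We take $X$ to have density
\begin{equation}
f_a=\varphi\,(1+a\He_4),\qquad \He_4(x)=x^4-6x^2+3,
\end{equation}
let $Y_q$ be an independent copy of $X_q$, and consider the differential entropy
\begin{equation}
F_{a,q}(t)=h\!\left(\sqrt{1-t}\,X_q+\sqrt t\,Y_q\right),\qquad 0<t<1.
\end{equation}

Concavity of this function of $t$, for an arbitrary log-concave input, was conjectured by Ball, Nayar and Tkocz \cite{BNT}. Eskenazis and Gavalakis established it for Gaussian scale mixtures \cite{EG}. Luo showed that it fails in general, with asymmetric counterexamples for each $q>0$ and symmetric ones for each $q>4/7$ \cite{Luo}. For the family $f_a$, the main theorem of Abu-Ajamieh \cite[theorem~8.1]{AA} states that
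\begin{equation}
F_{a,q}''(t)\le-\frac{(aq^2)^2}{10}
\qquad\text{for}\quad 0<a\le10^{-2},\quad 0<q\le\frac58,\quad 0<t<1.
\label{eq:known}
\end{equation}
The proof in \cite{AA}, the only earlier one known to us, expands the curvature to second order in the perturbation and bounds the remainder in absolute value. It needs the Gaussian averages of $|\He_4|^j|\He_8|^{3-j}$ for $j=0,1,2,3$, which are computed by machine after splitting the line at the roots of $\He_4$ and $\He_8$.

We prove a stronger form of \eqref{eq:known} without expanding the logarithm. Write the density of the weighted sum as $\varphi(1+w)$. It is enough to bound the Gaussian average of $w_{tt}\log(1+w)$ from below. Now $w_{tt}$ is a positive multiple of $w$ up to a small $\He_8$ term, and $w\log(1+w)\ge0$ however large $w$ is. The only error to estimate is therefore that $\He_8$ term, and its $L^2$ norm suffices.

The paper has three steps. First, section~\ref{sec:setup} derives the density, its lower bound and the curvature formula; these preliminaries are shared with \cite{AA}. Second, section~\ref{sec:main} proves the theorem. Third, section~\ref{sec:extension}, which is not needed for \eqref{eq:known}, enlarges the range of amplitudes. Table~\ref{tab:results} compares the statements, all of which concern the family $f_a$ only.

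\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Result & Range & Bound on $F_{a,q}''$\\
\midrule
\cite[theorem~8.1]{AA} & $a\le10^{-2}$, $q\le5/8$ & $-(aq^2)^2/10$\\
Theorem~\ref{thm:main} & $a\le10^{-2}$, $q\le1$ & $-2(aq^2)^2$\\
Proposition~\ref{prop:extension} & $a\le1/40$, $q\le1$ & $-2(aq^2)^2$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the entropy curvature for $a,q>0$ and $0<t<1$. The last range contains every non-Gaussian log-concave $f_a$.}
\label{tab:results}
\end{table}

\section{Hermite setup and the entropy curvature}
\label{sec:setup}

From now on $\E$ denotes integration against $\varphi(x)\,\dd x$, and a subscript $t$ denotes a derivative. The Hermite polynomials are defined by $\He_n\varphi=(-1)^n\varphi^{(n)}$. We use two standard consequences of integration by parts:
\begin{equation}
\E[\He_m\He_n]=n!\,\delta_{mn},
\qquad
\E[\He_n(x)\,e^{i\xi x}]=(i\xi)^ne^{-\xi^2/2}.
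\label{eq:hermite}
\end{equation}
Since $\He_4=(x^2-3)^2-6$, the function $f_a$ is a probability density exactly when $0\le a\le1/6$. In the notation of \cite{AA}, set
\begin{equation}
\epsilon=aq^2,\qquad z=t(1-t)\in[0,\tfrac14],\qquad S=1-2z\in[\tfrac12,1].
\end{equation}

\begin{lemma}[Density and curvature]
\label{lem:setup}
Let $0<a\le1/40$ and $0<q\le1$. Then $\sqrt{1-t}\,X_q+\sqrt t\,Y_q$ has density $R\varphi$, where
\begin{equation}
R=1+w\ge\frac23,\qquad w=\epsilon S\,\He_4+\epsilon^2z^2\,\He_8,
\label{eq:density}
\end{equation}
and
\begin{equation}
-F_{a,q}''(t)\ge\E[w_{tt}\log R].
\label{eq:curvature}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:hermite}, the characteristic function of $f_a$ is $(1+a\xi^4)e^{-\xi^2/2}$. Hence $X_q$ has density $f_\epsilon$, and the weighted sum has characteristic function
\[
\bigl(1+\epsilon(1-t)^2\xi^4\bigr)\bigl(1+\epsilon t^2\xi^4\bigr)e^{-\xi^2/2}
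=(1+\epsilon S\xi^4+\epsilon^2z^2\xi^8)e^{-\xi^2/2}.
\]
This identifies $w$. Inserting $f_\epsilon\ge(1-6\epsilon)\varphi$ into both factors of the convolution gives $R\ge(1-6\epsilon)^2\ge2/3$.

The weighted sum has second moment one, so $F_{a,q}=\frac12\log(2\pi e)-\E[R\log R]$. We may differentiate under the integral, because $R$ is a polynomial in $(t,x)$ that stays above $2/3$. Using $\E[w_{tt}]=0$, we obtain
\[
-F_{a,q}''=\E[w_{tt}\log R]+\E[w_t^2/R],
\]
and the last term is nonnegative.
\end{proof}

\section{Entropy concavity by completing a square}
\label{sec:main}

\begin{theorem}[Concavity at every signal fraction]
\label{thm:main}
For $0<a\le10^{-2}$, $0<q\le1$ and $0<t<1$,
\begin{equation}
\boxed{F_{a,q}''(t)\le-2(aq^2)^2.}
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Normalize $w$ and $w_{tt}$ so that their $\He_4$ components agree. Since $S_{tt}=4$ and $(z^2)_{tt}=2-12z$, this gives
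\[
u:=\frac{w}{\epsilon S}=\He_4+\frac{\epsilon z^2}{S}\,\He_8,
\qquad
v:=\frac{w_{tt}}{4\epsilon}=\He_4+\epsilon\Bigl(\frac12-3z\Bigr)\He_8.
\]
As $0\le3z+z^2/S\le\frac34+\frac18<1$, we have $|u-v|\le\frac\epsilon2|\He_8|$.

Let $M=\int_0^1R^s\,\dd s$ be the logarithmic mean of $1$ and $R$. For $0\le s\le1$ we have $2/3\le R^s\le1+sw$, so
\begin{equation}
\log R=\frac wM,\qquad \frac23\le M\le1+\frac w2.
\label{eq:mean}
\end{equation}
Thus $w_{tt}\log R=4S\epsilon^2\,uv/M$. Apply $2uv\ge u^2-(u-v)^2$ in \eqref{eq:curvature}, and note that
\[
\E\!\left[\frac{(u-v)^2}{M}\right]\le\frac32\cdot\frac{\epsilon^2}{4}\cdot8!=15120\,\epsilon^2.
\]
The result is
\begin{equation}
-F_{a,q}''(t)\ge2S\epsilon^2\left(\E\!\left[\frac{u^2}{M}\right]-15120\,\epsilon^2\right).
\label{eq:key}
\end{equation}

Finally, $\E[M]\le1$ by \eqref{eq:mean}. Cauchy--Schwarz and \eqref{eq:hermite} at $\xi=2$ give
\begin{equation}
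\E\!\left[\frac{u^2}{M}\right]^{1/2}\ge\E|u|\ge\E[u\cos2x]
=\left(2^4+2^8\,\frac{\epsilon z^2}{S}\right)e^{-2}>2,
\label{eq:test}
\end{equation}
because $e^2<8$. For $\epsilon\le10^{-2}$ the bracket in \eqref{eq:key} therefore exceeds $4-1.512>2$. Since $2S\ge1$, this proves \eqref{eq:main}.
\end{proof}

\section{Extension to all log-concave amplitudes}
\label{sec:extension}

Testing $u$ against $\He_4$ in place of $\cos2x$ gives a larger range, at the cost of one polynomial identity.

\begin{proposition}[Log-concave members of the family]
\label{prop:extension}
The bound \eqref{eq:main} holds for $0<a\le1/40$, $0<q\le1$ and $0<t<1$. Every log-concave probability density $f_a$ has $a\le1/40$.
\end{proposition}

\begin{proof}
The derivation of \eqref{eq:key} used only $a\le1/40$. From
\[
\He_4^2=\He_8+16\He_6+72\He_4+96\He_2+24
\]
and $M\le1+w/2$, orthogonality gives
\[
\E[M\He_4^2]\le24+\tfrac12\bigl(72\cdot4!\,\epsilon S+8!\,\epsilon^2z^2\bigr)
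\le24+864\epsilon+1260\epsilon^2<48.
\]
Since $\E[u\He_4]=24$, Cauchy--Schwarz yields $\E[u^2/M]\ge24^2/48=12$. Also $15120\epsilon^2<10$, so the bracket in \eqref{eq:key} again exceeds $2$.

Now let $f_a$ be a log-concave probability density. It is positive for large $|x|$, hence everywhere, so $a<1/6$. With $P=1+a\He_4$, log-concavity says that $P^2-PP''+(P')^2\ge0$. At $x^2=3$ this expression equals $(1-6a)(1-30a)$, which forces $a\le1/30$. At $x^2=5$ it equals $(1-10a)(1-42a)$, which then forces $a\le1/42$.
\end{proof}

\section{Discussion and outlook}

The restriction $q\le5/8$ in \eqref{eq:known} comes from the remainder estimate in its original proof. Proposition~\ref{prop:extension} at $q=1$ shows that every log-concave $f_a$ has the concavity property of \cite{BNT} before any noise is added. (For $a=0$ the entropy is constant.)

The argument is short because it keeps the nonnegative function $w\log(1+w)$ intact. Its average, $\epsilon^2S^2\,\E[u^2/M]$, is the Jeffreys divergence between the weighted sum and equilibrium. The tools applied to it are classical. The first inequality in \eqref{eq:test} is the symmetrized form of Pinsker's inequality; see \cite{Sason} for sharp bounds of this type. Writing a difference of logarithms by means of the logarithmic mean is also a familiar device in the study of entropy for Markov chains \cite{Maas}.

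The near-proportionality of $w_{tt}$ and $w$ relies on the input having a single Hermite mode, since modes of different degrees depend on $t$ in different ways. The proof therefore does not decide the question in \cite{Luo} about general symmetric log-concave inputs with $q\le4/7$.

\end{document}
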